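# A Bernstein–von Mises Theorem for the Extended Rank Likelihood under Arbitrary Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hoff's extended rank likelihood, a standard tool for fitting Gaussian copulas to mixtures of continuous, ordinal and count variables. When the data contain ties, it is not the sampling probability of the observed ranks, and its efficiency has been an open question. We show that it is efficient. We first prove that the latent ranks and order statistics of a sample of size $n$ have mutual information $O(\log\log n)$, which bounds the effect of every tie pattern at once. We then use marginal shifts with a shared copula to obtain a quadratic expansion and a global upper bound for the likelihood. It follows that the maximizer attains the semiparametric information bound and that the posterior is asymptotically normal with the efficient covariance. The margins may have infinitely many atoms, and the results are uniform over all margins that stay away from point masses.

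## 1 Introduction

Surveys and clinical records combine binary answers, ordered scales, counts and continuous measurements. The Gaussian copula model describes their dependence by a latent correlation matrix and leaves each margin unspecified. Hoff (2007) proposed to estimate this matrix from the *extended rank likelihood*, the probability that a latent Gaussian sample respects the observed ordering of each variable. The method needs no marginal model and admits a simple Gibbs sampler. However, it treats the sizes of the tied groups as fixed, although they are random and depend on the same latent sample. Its credible sets therefore have no automatic frequentist justification.

Existing efficiency theory concerns continuous margins. Klaassen and Wellner (1997) treated the bivariate Gaussian copula, and Chen, Fan and Tsyrennikov (2006) constructed efficient sieve estimators. Hoff, Niu and Wellner (2014) proved local asymptotic normality of the rank likelihood without ties, and Segers, van den Akker and Werker (2014) gave an efficient rank-based one-step estimator. For mixed margins, Murray, Dunson, Carin and Lucas (2013) proved posterior consistency at almost every correlation matrix. They raised the efficiency question in their Section 2.2 and examined it by simulation. Nasri and Rémillard (2023) proved asymptotic normality of pseudo-likelihood estimators with arbitrary margins. Recently, Feldman and Gu (2026) obtained concentration of the extended rank posterior in deep copula models, assuming that the normalized log-likelihood converges uniformly to a limit maximized only at the truth. None of these results gives the limit law of Hoff's posterior in the presence of ties.

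This paper answers the question of Murray et al. for all nondegenerate margins. Our starting point is the robust learning framework of Yang and Ma (2025), who shift each margin while holding the copula fixed and bound the resulting change in an expectation through a divergence budget. Both ideas apply here. Shared-copula shifts leave the extended rank likelihood unchanged. Also, the latent sample imputed by Hoff's method turns out to lie in a small divergence ball around an i.i.d. sample, so its errors can be bounded by their worst case over that ball. The radius comes from a mutual information bound, following the approach of Russo and Zou (2016) to selection bias.

Section 2 sets up the model and bounds the effect of ties. Section 3 states the likelihood expansion and the efficiency theorem. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Framework for Inference with Tied Ranks

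### 2.1 Problem Setup and Formulation

We observe $n$ independent copies $X_i=(X_{i1},\dots,X_{iK})$ of a vector $X$ of fixed dimension $K\ge2$. Write $P_\Sigma=N(0,\Sigma)$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Assumption 1 (Gaussian copula).** $X_{ik}=F_k^{-1}(U_{ik})$ and $U_{ik}=\Phi(Z_{ik})$, where the rows of $\mathbf Z=(Z_{ik})$ are i.i.d. $P_0=P_{\Sigma_0}$. Here $\Sigma_0$ is a positive definite correlation matrix and $F_1,\dots,F_K$ are arbitrary distribution functions.

This assumption holds throughout. The extended rank likelihood is
$$L_n(\Sigma)=P_\Sigma^n(D),\qquad D=\{\mathbf z\in\mathbb R^{n\times K}:\ X_{ik}<X_{jk}\Rightarrow z_{ik}<z_{jk}\ \text{ for all } i,j,k\}.$$

**Assumption 2 (Nondegenerate margins).** For a fixed $\tau>0$, no $F_k$ has an atom of mass greater than $1-\tau$.

Every fixed collection of nonconstant variables satisfies this for some $\tau$.

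**Assumption 3 (Identified model).** The map $\theta\mapsto\Sigma(\theta)$ is continuously differentiable from an open set $\Theta\subset\mathbb R^p$ into the positive definite correlation matrices. Moreover, $\Sigma(\theta_0)=\Sigma_0$ and $|\Sigma(\theta)-\Sigma_0|\ge b\min(|\theta-\theta_0|,1)$ for some $b>0$.

This includes the unrestricted model. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_0)$. Put $\mathbb G_ng(\mathbf z)=n^{-1/2}\sum_i\{g(z_i)-P_0g\}$. Bounds are asserted for sufficiently large $n$. **The constants $c,C>0$ never depend on the margins, and all $o_P$ and $O_P$ terms are uniform over the margins allowed by the stated assumptions.**

Let $\Omega_0=\Sigma_0^{-1}$. The latent score in the direction of a symmetric matrix $H$ is
$$\ell_H(z)=\tfrac12\{z^\top\Omega_0H\Omega_0z-\operatorname{tr}(\Omega_0H)\}.$$
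A *shared-copula shift* replaces each $F_k$ by $F_k+tA_k\circ F_k$, where $A_k$ is Lipschitz on $[0,1]$ and vanishes at both ends. With $a_k=A_k'\circ\Phi$, $\alpha_k=(A_k\circ\Phi)/\varphi$ and $\xi=(\Omega_0-I)z$, its latent score is
$$s_A(z)=\sum_k\{a_k(z_k)-\alpha_k(z_k)\xi_k\}.$$
This is the score operator of Bickel et al. (1993, Section 4.7) and Segers et al. (2014, Proposition 2.6). Scores of the observed data are conditional expectations of latent scores given $X$ (van der Vaart, 1998, Section 25.5.2). The efficient score $\ell_H^*$ is therefore the orthogonal projection of $\ell_H$ onto
$$\mathcal O=\{g\in L^2(P_0):\ g\text{ is }\sigma(X)\text{-measurable},\ P_0g=0,\ \langle g,s_A\rangle=0\text{ for all }A\}.$$

### 2.2 Why Are Ties Difficult?

Let $S$ be the matrix of sorted columns of $\mathbf Z$, and let $R$ be its matrix of columnwise ranks. The sizes of the tied groups are a function of $S$. For fixed $S=s$, the possible sets $D$ form a finite partition $\mathcal D_s$ of $\mathbb R^{n\times K}$, up to null sets, and $R$ determines which member is observed.

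If $S$ and $R$ were independent, $L_n$ would be a true conditional likelihood. In general they are dependent. A union bound over tie patterns is too costly, since the number of tied groups can grow almost linearly in $n$. The next result controls the dependence directly.

**Proposition 1 (Ranks and order statistics).** *Let $V_n$ be the sum of the variances of the order statistics of $n$ independent standard normal variables. The mutual information of $S$ and $R$ satisfies*
$$I(S;R)\le K\{\lambda_{\max}(\Omega_0)-1\}V_n\le C\log\log n .$$

The margins do not enter this bound. The bound does diverge, so qualitative approximations of the score will not suffice. We will construct one whose error has variance $O(1/\log n)$.

## 3 Efficiency for Arbitrary Margins

For symmetric $H$ with $|H|\le8\log n$, let $Q_H$ be the centered Gaussian law with precision matrix $\Omega_H=\Omega_0-\Omega_0H\Omega_0/\sqrt n$. Thus $dQ_H\propto e^{\ell_H/\sqrt n}dP_0$. Define
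$$s_A^H(z)=\sum_k\{\alpha_k'(z_k)-\alpha_k(z_k)(\Omega_Hz)_k\}.$$
Since $\alpha_k'=a_k+z_k\alpha_k$, we have $s_A^0=s_A$. Let $\Psi$ be the copula of $P_0$. We identify $z$ with $u=\Phi(z)$, coordinatewise, when convenient.

**Lemma 1 (Shared-copula shifts).** *For every $A$:*

*(a) $E[s_A\mid Z_k]=a_k$, $\ \|\alpha_k\|^2+\|\alpha_k'\|^2=\|a_k\|^2$, $\ \|z_k\alpha_k\|\le2\|a_k\|$, and $\|\alpha_k\|_\infty\le C\|a_k\|_\infty$.*

*(b) $\langle s_A,1\{u\le v\}\rangle=\sum_{k:v_k<1}A_k(v_k)\,\partial_k\Psi(v)$ for $v\in(0,1]^K$.*

*(c) $Q_Hs_A^H=0$ and $\int_D\sum_is_A^H(z_i)\,dQ_H^n=0$.*

**Lemma 2 (Worst-case expectation).** *Given $\mathbf Z$, draw $\mathbf Z'$ from $Q_H^n(\cdot\mid D)$. For every measurable $Y\ge0$,*
$$E\,Y(\mathbf Z')\le C(\log\log n+|H|^2)+\tfrac12\log E\,e^{2Y(\mathbf Z)}.$$

We next adapt a grid to the margins. Let $\eta=n^{-\kappa}$. The symbol $C_*$ denotes exponents that depend only on $\Sigma_0$. We fix $\kappa\in(0,1/5)$ so small that each of the finitely many factors $\eta^{-C_*}$ below is at most $n^{1/20}$.

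Let $\Gamma_k$ be the closed set obtained by removing all intervals $(F_k(x-),F_k(x))$ from $[0,1]$. If $\gamma\in\Gamma_k$ and $u<\gamma<u'$, then $F_k^{-1}(u)<F_k^{-1}(u')$. On an interval that misses $\Gamma_k$, the function $F_k^{-1}$ is constant.

Start from $\gamma_0=0$ and let $\gamma_{j+1}$ be the least point of $\Gamma_k\cap[\gamma_j+\eta,1-\eta]$. When this set is empty, put $\gamma_{j+1}=1$ and stop. Each *cell* $(\gamma_j,\gamma_{j+1}]$ has length at least $\eta$, and $F_k^{-1}$ is constant on $(\gamma_j+\eta,\gamma_{j+1}-\eta)$. A cell is *long* if its length exceeds $\sqrt\eta$, and *short* otherwise. The *core* of a long cell is $(\gamma_j+2\eta,\gamma_{j+1}-2\eta)$.

Let $\mathcal G$ be the $\sigma$-field generated by the *boxes*, which are products of cells. Let $\mathcal H$ be generated by the map that, in each coordinate, collapses every core to its midpoint and leaves other values unchanged. Up to null sets, $\mathcal G\subset\sigma(X)\subset\mathcal H$. Let $\ell_H^\circ$ be the projection of $\ell_H$ onto the $\mathcal G$-measurable members of $\mathcal O$.

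**Lemma 3 (Score decomposition).** *For symmetric $B,H$ with $|B|\le1$ and $|H|\le8\log n$, there are $A,w,e$ such that*
$$\ell_B=\ell_B^\circ+s_A^H+w+e,\qquad E_{Q_H}[w\mid\mathcal H]=0,\qquad \|w\|\le C,\qquad \|e\|\le C/\sqrt{\log n}.$$
*Moreover, $|\ell_B^\circ|\le\eta^{-C_*}$, $\ |w|+|e|\le\eta^{-C_*}(1+|z|^2)$, and $\|\ell_B^\circ-\ell_B^*\|\le C/\sqrt{\log n}$.*

Let $\Psi_{\mathbf z}$ be the empirical distribution function of $\Phi(z_1),\dots,\Phi(z_n)$, and put $\beta=\Psi_{\mathbf z}-\Psi$. Let $\mathcal W$ be the set of $\mathbf z$ with distinct entries in each column such that
$$\sup_v|\beta(v)|\le n^{-2/5},\qquad \sup_{|v-v'|_\infty\le2n^{-2/5}}|\beta(v)-\beta(v')|\le n^{-3/5}.$$

**Lemma 4 (Samples with the same ordering).** *We have $P_0^n(\mathcal W^c)\le\exp(-cn^{1/5})$. Almost surely on $\{\mathbf Z\in\mathcal W\}$, every $\mathbf z\in D\cap\mathcal W$ satisfies the following.*

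*(a) $|\mathbb G_n\ell_B^\circ(\mathbf z)-\mathbb G_n\ell_B^\circ(\mathbf Z)|\le n^{-1/20}$ for $|B|\le1$.*

*(b) If $\Phi(z_{ik})$ and $\Phi(z_{jk})$ lie in the same core, then $X_{ik}=X_{jk}$.*

These lemmas account for all four parts of the score. The observed ordering nearly determines the first. The second averages to zero exactly, and the third does so outside a rare event. The fourth is small in the worst case. Combining them gives the expansion.

**Theorem 1 (Likelihood expansion).** *With no condition on the margins,*
$$\sup_{|H|\le\log n}\ \frac1{1+|H|^2}\left|\log\frac{L_n(\Sigma_0+H/\sqrt n)}{L_n(\Sigma_0)}-\mathbb G_n\ell_H^*(\mathbf Z)+\tfrac12\|\ell_H^*\|^2\right|=o_P(1).$$

The next bound controls the rest of the parameter space, including nearly singular matrices.

**Theorem 2 (Global upper bound).** *Under Assumption 2, $\|\ell_H^*\|\ge c|H|$ for all symmetric $H$ with zero diagonal. Moreover,*
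$$\sup_\Sigma\left\{\log\frac{L_n(\Sigma)}{L_n(\Sigma_0)}+cn|\Sigma-\Sigma_0|^2\right\}=O_P(1),$$
*where the supremum is over all positive definite correlation matrices.*

Let $\ell^*$ be the vector of efficient scores in the directions $\partial_j\Sigma(\theta_0)$, $j=1,\dots,p$. The efficient information is $I_F=P_0\,\ell^*\ell^{*\top}$.

**Theorem 3 (Efficiency and Bernstein–von Mises).** *Under Assumptions 1–3, the eigenvalues of $I_F$ lie in $[c,C]$, and the following hold uniformly over the margins.*

*(a) With probability tending to one, $L_n(\Sigma(\theta))$ attains its maximum on $\Theta$. Every maximizer satisfies*
$$\sqrt n(\hat\theta_n-\theta_0)=I_F^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell^*(X_i)+o_P(1),\qquad \sqrt n\,I_F^{1/2}(\hat\theta_n-\theta_0)\Rightarrow N(0,I_p).$$

*(b) Let $\pi$ be a prior probability density that is continuous and positive at $\theta_0$. The posterior $\Pi_n(d\theta)\propto L_n(\Sigma(\theta))\pi(\theta)\,d\theta$ satisfies*
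$$\big\|\Pi_n-N\big(\hat\theta_n,(nI_F)^{-1}\big)\big\|_{\rm TV}=o_P(1).$$
*If $\pi$ has a finite first moment, the posterior mean is $\hat\theta_n+o_P(n^{-1/2})$.*

The expansion in (a) characterizes regular efficient estimators (van der Vaart, 1998, Lemma 25.23). Thus, when the margins are unknown, no regular estimator using the full data has smaller asymptotic covariance. By (b), equal-tailed credible intervals for the components of $\theta$ have asymptotically correct coverage. Uniformity allows the margins to change with $n$, as when measurements are rounded more finely in larger studies.

## 4 Examples

**Ordinal data.** Suppose every margin has finite support. By Lemma 1(b), the functions $E[s_A\mid X]$ are exactly the threshold scores of the multivariate ordinal probit model. Hence $I_F$ is the information for $\theta$ in that model with unknown thresholds. This agrees with Murray et al. (2013, Section 4.1), who found the two methods almost indistinguishable in simulations.

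**Information at independence.** Take $K=2$, let $\theta$ be the correlation, and let $\theta_0=0$. The latent score is $z_1z_2$, and every $s_A$ is additive. It follows that
$$\ell^*=E[Z_1\mid X_1]\,E[Z_2\mid X_2],\qquad I_F=\nu(F_1)\nu(F_2),\qquad \nu(F_k)=\operatorname{Var}E[Z_k\mid X_k].$$

| Margin | $\nu(F)$ |
|---|---|
| Continuous | $1$ |
| Balanced binary | $2/\pi$ |
| Mass $1/2$ at zero, continuous above zero | $1/2+1/\pi$ |
| Counts with probabilities $p_x>0$ and $t_x=\Phi^{-1}(F(x))$ | $\sum_x\{\varphi(t_{x-1})-\varphi(t_x)\}^2/p_x$ |

The posterior recovers the variance $1/(nI_F)$ without being told the form of the margins.

## 5 Conclusion

We proved that the extended rank likelihood gives efficient estimates and asymptotically valid credible intervals in Gaussian copula models with arbitrary nondegenerate margins. The argument rests on a comparison of two scales: ties cost at most order $\log\log n$ in relative entropy, while the uncontrolled part of the score has variance $O(1/\log n)$. We have not determined the optimal rate of the remainder. Growing dimension and non-Gaussian copulas with ties are left for future work.

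## Appendix: Technical Proofs

### Proof of Proposition 1

Let $\mu$ and $\mu'$ be the laws of $(S,R)$ under $P_0^n$ and $P_I^n$. Under $\mu'$, $S$ and $R$ are independent. Also $d\mu/d\mu'=\exp\sum_ig(Z_i)$, where
$$g(z)=-\tfrac12z^\top(\Omega_0-I)z-\tfrac12\log\det\Sigma_0.$$
The chain rule gives
$$I(S;R)=\mathrm{KL}(\mu\Vert\mu')-\mathrm{KL}(\mu_S\Vert\mu'_S)-\mathrm{KL}(\mu_R\Vert\mu'_R)\le E\sum_ig(Z_i)-\mathrm{KL}(\mu_R\Vert\mu'_R).$$

Draw $\tilde S\sim\mu_S'$ independently of $\mathbf Z$, and arrange its columns according to $R$ to obtain $\tilde{\mathbf Z}$. Integrating out the order statistics, as in Hoeffding (1951), and applying Jensen's inequality gives
$$\log\frac{d\mu_R}{d\mu'_R}(R)=\log E\big[e^{\sum_ig(\tilde Z_i)}\mid R\big]\ge E\Big[\sum_ig(\tilde Z_i)\Bigm| R\Big].$$
With $d_i=\tilde Z_i-Z_i$ and $\xi_i=(\Omega_0-I)Z_i$, we obtain
$$I(S;R)\le E\sum_i\big\{\xi_i^\top d_i+\tfrac12d_i^\top(\Omega_0-I)d_i\big\}.$$

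Since $\operatorname{Cov}(\xi_{ik},Z_{ik})=0$, the centered variable $\xi_{ik}$ is independent of the $k$th column of $\mathbf Z$ and of $\tilde S$. These determine $d_{ik}$, so the linear term has mean zero. The same cancellation appears in Hoff et al. (2014, Theorem 3.1). Finally, $E\sum_id_{ik}^2=2V_n$, which proves the first inequality.

The quantile formula for the Wasserstein distance gives $V_n\le nE\,W_2^2(\gamma_n,\gamma)$, where $\gamma=N(0,1)$ and $\gamma_n$ is its empirical measure. Bobkov and Ledoux (2019, Corollary 6.14) show that $E\,W_2^2(\gamma_n,\gamma)\le C(\log\log n)/n$ for $n\ge3$. ∎

### Proof of Lemma 1

The bound $|A_k(u)|\le\|a_k\|_\infty\min(u,1-u)$ and Mills' inequality give $|\alpha_k(t)|\le C\|a_k\|_\infty/(1+|t|)$. Hence $\alpha_k$ is bounded and Lipschitz. Gaussian integration by parts gives
$$\|a_k\|^2=\|\alpha_k'-z_k\alpha_k\|^2=\|\alpha_k'\|^2+\|\alpha_k\|^2,$$
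and so $\|z_k\alpha_k\|\le2\|a_k\|$.

If $p_H$ is the density of $Q_H$, then $s_A^Hp_H=\sum_k\partial_k(\alpha_kp_H)$. Integration over $\mathbb R^K$ gives $Q_Hs_A^H=0$. For $H=0$, integration over all coordinates except $z_k$ gives $E[s_A\mid Z_k]=a_k$, and integration over an orthant gives (b).

For small $|t|$, the map $x\mapsto x+t\alpha_k(x)$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Applying these maps to the columns sends $D$ onto itself. Therefore
$$Q_H^n(D)=\int_D\prod_i\Big[p_H(z_i+t\alpha(z_i))\prod_k\{1+t\alpha_k'(z_{ik})\}\Big]d\mathbf z .$$
Differentiating at $t=0$ by dominated convergence proves (c). ∎

### Proof of Lemma 2

Let $\mu_R^H$ be the law of the ranks under $Q_H^n$. If $(S,R)$ had law $\mu_S\otimes\mu_R^H$, then given $S=s$, each $D\in\mathcal D_s$ would be selected with probability $Q_H^n(D)$. The resulting $\mathbf Z'$ would have law exactly $Q_H^n$. Data processing thus gives
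$$\mathrm{KL}(\operatorname{law}(\mathbf Z')\Vert Q_H^n)\le I(S;R)+\mathrm{KL}(\mu_R\Vert\mu_R^H)\le I(S;R)+n\,\mathrm{KL}(P_0\Vert Q_H).$$
Both $\mathrm{KL}(P_0\Vert Q_H)$ and $\chi^2(Q_H\Vert P_0)$ are at most $C|H|^2/n$. Proposition 1 and the variational formula for relative entropy give
$$E\,Y(\mathbf Z')\le C(\log\log n+|H|^2)+\log Q_H^ne^Y .$$
By Cauchy–Schwarz, $Q_H^ne^Y\le\{1+\chi^2(Q_H\Vert P_0)\}^{n/2}(P_0^ne^{2Y})^{1/2}$. ∎

### Proof of Lemma 3

**Step 1: The decomposition.** Projection in the finite-dimensional space $L^2(\mathcal G)$ gives $\ell_B^\circ=E[\ell_B-s_A\mid\mathcal G]$ for some $A$. By Lemma 1(b), $E[s_A\mid\mathcal G]$ depends only on the values of $A$ at grid points. We may therefore take each $A_k$ linear on cells.

Now $a_k$ is constant on cells. By Lemma 1(a), it is the conditional mean of $\ell_B-\ell_B^\circ$ given the cell of the $k$th coordinate. Hence $\|a_k\|\le C$ and $\|a_k\|_\infty\le C\eta^{-1/2}$. Put
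$$f=\ell_B+\sum_k\alpha_k\xi_k,\qquad q=\ell_B-s_A-\ell_B^\circ=f-E[f\mid\mathcal G],$$
$$w=q-E_{Q_H}[q\mid\mathcal H],\qquad e=E_{Q_H}[q\mid\mathcal H]+s_A-s_A^H .$$
This gives the stated identity. The pair $(\xi_k,\ Z-(\Sigma_0)_{\cdot k}Z_k)$ is Gaussian and independent of $Z_k$. Lemma 1(a) therefore yields
$$\|(1+|z|)f\|\le C,\qquad \|s_A-s_A^H\|\le Cn^{-1/2}\log n. \tag{1}$$

**Step 2: Pointwise bounds.** The middle half of every cell lies in $[\eta/4,1-\eta/4]$. On the corresponding cube, the copula density is at least $\eta^{C_*}$. Every box thus has probability at least $\eta^{C_*}$, with a larger exponent. It follows that $|\ell_B^\circ|$ and $|E[f\mid\mathcal G]|$ are at most $\eta^{-C_*}$.

Also $|f|\le C\eta^{-1/2}(1+|z|^2)$. Conditioning on $\mathcal H$ averages only coordinates with $|z_k|\le C\sqrt{\log n}$. The pointwise bounds on $w$ and $e$ follow.

On $\{|z|\le\log n\}$ we have $1/2\le p_H/p_0\le2$, and the complement has superpolynomially small probability under both laws. Thus, for functions bounded by $n(1+|z|^2)$, the $L^2(P_0)$ and $L^2(Q_H)$ norms agree up to a factor $2$ and an additive error $1/n$.

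**Step 3: Truncation.** Take $M=c_0\sqrt{\log n}$, with $c_0>0$ so small that $1/\varphi(M+1)\le\eta^{-1/100}$. Let $\tilde f$ be $f$ times a 1-Lipschitz cutoff with values in $[0,1]$, equal to one on $[-M,M]^K$ and zero outside $[-M-1,M+1]^K$. By (1), $\|f-\tilde f\|\le C/M$. Step 2 and the contraction property of conditional expectation give
$$\|E_{Q_H}[q\mid\mathcal H]\|\le\|E_{Q_H}[\tilde f\mid\mathcal H]-E[\tilde f\mid\mathcal G]\|+C/\sqrt{\log n}. \tag{2}$$

By Lemma 1(a), $\int_{-M-1}^{M+1}(\alpha_k^2+\alpha_k'^2)\le C\eta^{-1/100}$. On this interval, $\alpha_k$ is therefore bounded and $\frac12$-Hölder, with constants $C\eta^{-1/200}$. On the corresponding range, $\Phi^{-1}$ is $\eta^{-1/100}$-Lipschitz. As a function of $u$, then, $\tilde f$ is bounded by $\eta^{-1/50}$ and is $\frac12$-Hölder with constant $\eta^{-1/50}$.

**Step 4: Comparing the conditional means.** Let $J$ be the set of points each of whose coordinates lies either in a core or in a short cell contained in $[\eta^{1/4},1-\eta^{1/4}]$. There are at most $\eta^{-1/2}$ long cells per coordinate, so $P_0(J^c)\le C\eta^{1/4}$.

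Fix a box that meets $J$. The intersection is a product of cores and short cells, on which $|z|\le C\sqrt{\log n}$. Its short sides have length $O(\eta^{1/4})$ in the $z$ scale. Moving the short coordinates to fixed reference values changes $\tilde f$ by $O(\eta^{1/4-1/50})$ and changes $p_0$ by a factor $1+O(\eta^{1/4}\sqrt{\log n})$. Also $p_H/p_0=1+O(n^{-1/2}\log^2n)$ there.

On this intersection, conditioning on $\mathcal H$ fixes the short coordinates and averages over the cores. Hence $E_{Q_H}[\tilde f\mid\mathcal H]$ is within $O(\eta^{1/5})$ of the $P_0$-mean of $\tilde f$ over the intersection. That mean is within $2\eta^{-1/50}P_0(J^c\mid\mathcal G)$ of $E[\tilde f\mid\mathcal G]$. Using the bound on $|\tilde f|$ outside $J$, we find that the first term on the right of (2) is at most
$$C\{\eta^{1/5}+\eta^{-1/50}P_0(J^c)^{1/2}\}\le C\eta^{1/10}.$$
Together with (1), this proves the norm bounds on $e$ and $w$.

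**Step 5: The efficient score.** Take $H=0$. Then $\ell_B^\circ\in\mathcal O$, while $s_A$ and $w$ are orthogonal to $\mathcal O$, the latter because $\sigma(X)\subset\mathcal H$. Thus $\ell_B^*-\ell_B^\circ$ is the projection of $e$ onto $\mathcal O$. ∎

### Proof of Lemma 4

First consider points of the lattice $\{0,1/n,\dots,1\}^K$. When $|v-v'|_\infty\le3n^{-2/5}$, the difference of the two orthant indicators has variance at most $3Kn^{-2/5}$. By Bernstein's inequality, each bound defining $\mathcal W$, with its right side halved, fails at a given point or pair with probability at most $2e^{-cn^{1/5}}$. Take a union bound. Monotonicity of $\Psi_{\mathbf z}$ and the Lipschitz property of $\Psi$ extend the bounds off the lattice with error $O(1/n)$.

For (a) we use the usual linearization of the empirical copula (cf. Stute, 1984). Inclusion–exclusion gives $\ell_B^\circ=\sum_v\lambda_v1\{u\le v\}$, summed over upper corners of boxes, with $\sum_v|\lambda_v|\le\eta^{-C_*}$.

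For an interior grid point $\gamma$ of coordinate $k$, let $m=\#\{i:U_{ik}\le\gamma\}$, and let $\gamma'$ be the $m$th smallest of the values $\Phi(z_{ik})$. Put $0'=0$ and $1'=1$. Since $\gamma\in\Gamma_k$ and $\mathbf z\in D$,
$$\{i:U_{ik}\le\gamma\}=\{i:\Phi(z_{ik})\le\gamma'\}.$$
Both samples belong to $\mathcal W$, so $|\gamma'-\gamma|\le2n^{-2/5}$. Writing $v'=(v_1',\dots,v_K')$, we obtain
$$\Psi_{\mathbf Z}(v)=\Psi_{\mathbf z}(v')=\Psi_{\mathbf z}(v)+\Psi(v')-\Psi(v)+O(n^{-3/5}).$$

The coordinates that move stay in $[\eta/2,1-\eta/2]$, where the relevant second derivatives of $\Psi$ are at most $\eta^{-C_*}$. Let $A_k$ interpolate the values $\gamma'-\gamma$ linearly. Taylor's formula and Lemma 1(b) give
$$\sum_v\lambda_v\{\Psi_{\mathbf Z}(v)-\Psi_{\mathbf z}(v)\}=\langle\ell_B^\circ,s_A\rangle+O(\eta^{-C_*}n^{-3/5}).$$
The inner product is zero for every $A$. Multiplying by $\sqrt n$ proves (a).

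For (b), suppose $\Phi(z_{ik})$ lies in the core of $(\gamma_j,\gamma_{j+1}]$. Let $l$ be the row whose rank in column $k$ of $\mathbf Z$ equals the rank of $z_{ik}$ in $\mathbf z$. Since $\mathbf z\in D$, we have $X_{ik}=X_{lk}$. Also $|U_{lk}-\Phi(z_{ik})|\le2n^{-2/5}<\eta$. Thus $U_{lk}\in(\gamma_j+\eta,\gamma_{j+1}-\eta)$, where $F_k^{-1}$ is constant. ∎

### Proof of Theorem 1

Put $\varepsilon_n=(\log\log n/\log n)^{1/2}$ and
$$\rho(H)=\log\frac{Q_H^n(D)}{P_0^n(D)}-\mathbb G_n\ell_H^\circ(\mathbf Z)+\tfrac12\|\ell_H^\circ\|^2 .$$
Fix $|H|\le8\log n$ and $|B|=1$. Take $\mathbf Z'$ from Lemma 2 and the decomposition from Lemma 3.

**Step 1: Worst-case errors.** Let $g\in\{\ell_B^\circ,w,e\}$ and $|t|\le\log^5n$. The inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and the pointwise bounds in Lemma 3 give
$$\log E\exp\{t\,\mathbb G_ng(\mathbf Z)\}\le t^2\|g\|^2/2+1. \tag{3}$$
Apply Lemma 2 to $Y=t|\mathbb G_ne|$ with $t^2=(\log\log n+|H|^2)\log n$. This gives
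$$E|\mathbb G_ne(\mathbf Z')|\le C\varepsilon_n(1+|H|). \tag{4}$$
Next take $Y=(\log n)^4(1+|\mathbb G_ng|)1_{\mathcal W^c}$. By Cauchy–Schwarz, (3) and Lemma 4, $E\exp\{2Y(\mathbf Z)\}\le2$. Hence
$$E\big[(1+|\mathbb G_ng(\mathbf Z')|)\,1\{\mathbf Z'\notin\mathcal W\}\big]\le C/\log^2n. \tag{5}$$
We also use the $\chi^2$ bound on a change of mean, as in Yang and Ma (2025). By Cauchy–Schwarz,
$$\sqrt n\,|Q_Hg-P_0g|\le\{n\chi^2(Q_H\Vert P_0)\}^{1/2}\|g\|\le C|H|\,\|g\|. \tag{6}$$

**Step 2: The gradient.** The derivative of $\log Q_H^n(D)$ in direction $B$ is
$$E\Big[n^{-1/2}\sum_i\{\ell_B(Z_i')-Q_H\ell_B\}\Bigm|\mathbf Z\Big].$$
We treat the four parts of $\ell_B$, measuring errors in $L^1$ on the event $\{\mathbf Z\in\mathcal W\}$.

- The part $s_A^H$ contributes zero, by Lemma 1(c).
- The part $e$ contributes $O(\varepsilon_n(1+|H|))$, by (4) and (6).
- For $w$, fix the data and let $T$ be the set of $\mathbf z$ satisfying Lemma 4(b). On $T$, no constraint defining $D$ compares two entries in the same core. Thus $D\cap T$ is $\mathcal H^{\otimes n}$-measurable, and $\int_{D\cap T}\sum_iw(z_i)\,dQ_H^n=0$. Since $D\setminus T\subset\mathcal W^c$, the remaining contribution is $O(1/\log n)$, by (5) and (6).
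- For $\ell_B^\circ$, replace $\mathbb G_n\ell_B^\circ(\mathbf Z')$ by $\mathbb G_n\ell_B^\circ(\mathbf Z)$. The error is $O(1/\log n)$, by Lemma 4(a), (5) and Cauchy–Schwarz. Also, $dQ_H/dP_0=1+\ell_H/\sqrt n+O(|H|^2/n)$ in $L^2(P_0)$. Therefore $\sqrt n\,Q_H\ell_B^\circ=\langle\ell_B^\circ,\ell_H^\circ\rangle+O(n^{-1/2}\log^2n)$.

Summing over an orthonormal basis of directions $B$ gives
$$E\big[|\nabla\rho(H)|\,1\{\mathbf Z\in\mathcal W\}\big]\le C\varepsilon_n(1+|H|). \tag{7}$$

**Step 3: Uniformity in $H$.** We have
$$\log Q_H^n(D)=\log\int_De^{\mathbb G_n\ell_H}\,dP_0^n-n\log P_0e^{\ell_H/\sqrt n}.$$
The first term is convex in $H$, and the second has bounded Hessian on $\{|H|\le8\log n\}$. Hence $\rho+C_1|H|^2/2$ is convex there, for a nonrandom $C_1\ge1$.

For $r=1,2,4,\dots$ with $r\le4\log n$, let $N_r$ be the average of $|\nabla\rho|/r$ over $\{|H|\le2r\}$. By (7),
$$\sum_rN_r=O_P(\varepsilon_n\log\log n)=o_P(1).$$
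Suppose $|x|\le r$ and $|\nabla\rho(x)|\ge tr$, where $0<t\le1$. Convexity gives
$$\nabla\rho(y)\cdot(y-x)\ge\nabla\rho(x)\cdot(y-x)-C_1|y-x|^2.$$
Thus $|\nabla\rho(y)|\ge tr/4$ whenever $|y-x|\le tr/(4C_1)$ and $y-x$ makes an angle of at most $\pi/3$ with $\nabla\rho(x)$. This forces $N_r\ge ct^{d+1}$, where $d=K(K+1)/2$. It follows that
$$\sup_{|H|\le2\log n}\frac{|\nabla\rho(H)|}{1+|H|}=o_P(1).$$
Since $\rho(0)=0$, also $\sup_{|H|\le2\log n}|\rho(H)|/(1+|H|^2)=o_P(1)$.

**Step 4: Change of coordinates.** For $|H|\le\log n$, we have $P_{\Sigma_0+H/\sqrt n}=Q_{H'}$ with $H'=H+O(n^{-1/2}\log^2n)$. By linearity in $H$ and the last bound of Lemma 3, replacing $\ell^\circ_{H'}$ by $\ell_H^*$ changes the quadratic expression by $o_P(1)(1+|H|^2)$, uniformly in $H$. ∎

### Proof of Theorem 2

By Assumption 2, we may choose $v_k\in\Gamma_k\cap[\tau/2,1-\tau/2]$. For a correlation matrix $\Sigma$ and $j\ne k$, let $\Psi_\Sigma^{jk}=P_\Sigma(U_j\le v_j,U_k\le v_k)$. Its derivative in $\Sigma_{jk}$ is the bivariate normal density at $(\Phi^{-1}(v_j),\Phi^{-1}(v_k))$. This is positive, and is at least $c$ near $\Sigma_0$. Consequently,
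$$\max_{j\ne k}|\Psi_\Sigma^{jk}-\Psi_{\Sigma_0}^{jk}|\ge c|\Sigma-\Sigma_0|. \tag{8}$$

**Step 1: Positive information.** Let $v$ have coordinates $v_j,v_k$ in positions $j,k$ and ones elsewhere. Let $\psi$ be the centered version of
$$1\{u\le v\}-\partial_j\Psi(v)1\{u_j\le v_j\}-\partial_k\Psi(v)1\{u_k\le v_k\}.$$
By Lemma 1(b), $\psi\in\mathcal O$. Also $\|\psi\|\le3$. If $H$ has zero diagonal, the marginal probabilities do not change in direction $H$, so
$$3\|\ell_H^*\|\ge|\langle\ell_H,\psi\rangle|\ge c|H_{jk}|.$$
This proves the first assertion. With Theorem 1, it also gives the likelihood bound for $|\Sigma-\Sigma_0|\le(\log n)/\sqrt n$. Call the remaining matrices *distant*.

**Step 2: A test for each partition.** Let $\delta_n=\sqrt{(\log n)/n}$. For fixed $S=s$, let $m_k$ be the number of entries in column $k$ of $s$ that are at most $\Phi^{-1}(v_k)$. If some $|m_k/n-v_k|>\delta_n$, put $\mathcal B_s=\emptyset$. Otherwise, let $\mathcal B_s$ consist of the samples whose ranks $(r_{ik})$ satisfy
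$$\big|n^{-1}\#\{i:r_{ij}\le m_j,\ r_{ik}\le m_k\}-\Psi_{\Sigma_0}^{jk}\big|\le\delta_n\quad\text{for all }j\ne k.$$
Since $v_k\in\Gamma_k$, this is a union of members of $\mathcal D_s$, for almost every $s$. Chebyshev's inequality gives $P(\mathbf Z\in\mathcal B_S)\to1$.

Replacing the rank threshold $m_k$ by the threshold $v_k$ changes the displayed proportion by at most $\delta_n$ plus the marginal empirical error at $v_k$. Hence (8) and Hoeffding's inequality give a $c_1>0$ such that
$$P_\Sigma^n(\mathcal B_s)\le Ce^{-2c_1n|\Sigma-\Sigma_0|^2}\quad\text{whenever }|\Sigma-\Sigma_0|\ge\frac{\log n}{2\sqrt n}. \tag{9}$$
Define $W(D)=\sup_{\Sigma\text{ distant}}e^{c_1n|\Sigma-\Sigma_0|^2}P_\Sigma^n(D)$. The next two steps prove that, uniformly in $s$,
$$\sum_{D\in\mathcal D_s,\ D\subset\mathcal B_s}W(D)\le e^{-c\log^2n}. \tag{10}$$

**Step 3: Matrices away from singularity.** Suppose $\Sigma\succeq\lambda I$ has entries bounded by $2$. Round the entries of $\Sigma+\lambda I/(2n)$ symmetrically to multiples of $\lambda/(2nK)$. The result $\Sigma'$ belongs to a fixed set of at most $(Cn/\lambda)^{K^2}$ matrices and satisfies
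$$\Sigma\preceq\Sigma'\preceq(1+1/n)\Sigma.$$
Comparison of densities gives $P_\Sigma^n\le e^{K/2}P_{\Sigma'}^n$.

Rescaling $\Sigma'$ to unit diagonal does not change rank probabilities. If $\Sigma$ is within $O(1/n)$ of a correlation matrix, the rescaled matrix is within $O(1/n)$ of $\Sigma$, so $n|\Sigma-\Sigma_0|^2$ changes by $O(1)$.

Take $\lambda=\lambda_0:=\lambda_{\min}(\Sigma_0)/2$. By (9), the distant matrices with $\Sigma\succeq\lambda_0I$ contribute at most $n^Ce^{-c\log^2n}$ to (10).

**Step 4: The remaining matrices.** These satisfy $|\Sigma-\Sigma_0|\ge\lambda_0$. Put $\delta=\exp(-n^{2/3})$, and call a gap between consecutive sorted entries of a column *small* if it is less than $2n\delta$.

If a column has more than $\sqrt n$ small gaps, then at least $\sqrt n/2$ of its entries lie within $2n\delta$ of an entry with an earlier index. Under $P_\Sigma^n$, each entry does so with conditional probability at most $2n^2\delta$. The probability of this happening in some column is therefore at most
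$$K(2n^3\delta)^{\sqrt n/2}\le e^{-n^{7/6}/3}.$$

Suppose instead that $\mathbf z$ has at most $\sqrt n$ small gaps in each column. Add $\delta\mathbf G$, where $\mathbf G$ has independent standard normal entries. All ranks are preserved if every $|G_{ik}|<n$ and, in each column, the noise at entries adjacent to small gaps has the same order as those entries. By exchangeability, this has probability at least $\frac12(\lfloor2\sqrt n\rfloor!)^{-K}=e^{-o(n)}$. Thus, uniformly in $\Sigma$ and $D$,
$$P_\Sigma^n(D)\le e^{o(n)}P_{\Sigma+\delta^2I}^n(D)+e^{-n^{7/6}/3}.$$

Apply the rounding of Step 3 to $\Sigma+\delta^2I$ with $\lambda=\delta^2$. It uses $e^{o(n)}$ matrices. Since $\mathcal D_s$ has at most $(n!)^K$ members, (9) bounds the contribution to (10) by
$$e^{-cn+o(n)}+e^{Cn}(n!)^Ke^{-n^{7/6}/3}.$$
This proves (10).

**Step 5: The random partition.** Let $\mathcal E$ be the event that $D\subset\mathcal B_S$ and $W(D)>P_0^n(D)$. Under $\mu_S\otimes\mu_R$, its probability is at most $e^{-c\log^2n}$, by (10). Data processing applied to $1_{\mathcal E}$ gives, under the true law,
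$$P(\mathcal E)\le\frac{I(S;R)+\log2}{c\log^2n}\longrightarrow0 .$$
Hence $W(D)\le L_n(\Sigma_0)$ with probability tending to one. This is the required bound for distant matrices. ∎

### Proof of Theorem 3

Assumption 3 makes the derivative of $\Sigma(\theta)$ at $\theta_0$ injective, and its values have zero diagonal. Theorem 2 and $\|\ell_H^*\|\le\|\ell_H\|$ give the eigenvalue bounds. Put
$$\Delta_n=\mathbb G_n\ell^*(\mathbf Z),\qquad \Lambda_n(h)=\log\frac{L_n(\Sigma(\theta_0+h/\sqrt n))}{L_n(\Sigma_0)}.$$
By Theorem 1, uniformly on bounded sets of $h$,
$$\Lambda_n(h)=h^\top\Delta_n-\tfrac12h^\top I_Fh+o_P(1). \tag{11}$$
By Theorem 2 and Assumption 3, simultaneously for all admissible $h$,
$$\Lambda_n(h)\le O_P(1)-c\min(|h|^2,n). \tag{12}$$

The function $\Lambda_n$ is continuous and vanishes at zero. By (12), with probability tending to one it attains its maximum, and all maximizers are $O_P(1)$. By (11), they equal $I_F^{-1}\Delta_n+o_P(1)$.

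Lemma 3 approximates $\ell^*$ in $L^2$ by centered functions bounded by $Cn^{1/20}$. Lindeberg's theorem therefore gives $I_F^{-1/2}\Delta_n\Rightarrow N(0,I_p)$ along every sequence of admissible margins. This proves (a).

For (b), choose a neighborhood of $\theta_0$ on which $\pi$ is bounded. Inside it, (12) dominates $e^{\Lambda_n(h)}$ by $O_P(1)e^{-c|h|^2}$. Outside it, the integral of $e^{\Lambda_n(h)}\pi(\theta_0+h/\sqrt n)$ is $O_P(n^{p/2}e^{-cn})$. Setting this integrand to zero outside the parameter space and using (11), we obtain
$$\int\Big|e^{\Lambda_n(h)}\pi(\theta_0+h/\sqrt n)-\pi(\theta_0)\,e^{h^\top\Delta_n-h^\top I_Fh/2}\Big|\,dh=o_P(1).$$
The integral of the second term is bounded below by a positive constant. Normalizing and applying (a) proves convergence in total variation. If $\pi$ has a finite first moment, the same argument applies with the weight $1+|h|$, which gives the statement about the posterior mean. ∎
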